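# The Price of Low Rank in Jointly Learned Multilingual Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferreira et al. (2016) learn $K$-dimensional multilingual embeddings under a fixed linear head with $L$ outputs. Rank $L$ always suffices with their Euclidean co-regularizer, but not with their $\ell_1$ co-regularizer. We ask how much the $\ell_1$ model's regularization cost must grow if we impose rank $r$ and keep the classifier unchanged. For fixed $r$, the worst-case factor is $\Theta(K^{1/(3\lfloor r/L\rfloor)})$. For a factor $1+\epsilon$, the necessary and sufficient rank is $\Theta(\epsilon^{-L/2}\log(1+K\epsilon^{L/2}))$. Neither bound involves the size of the corpus or vocabulary. The growth with $K$ is caused by weight decay: without it, rank $O(\epsilon^{-(L-1)/2})$ suffices at every width. We also find the exact order of the fixed-rank factor for Gaussian heads.

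## 1 Introduction

Cross-lingual word embeddings allow a classifier trained in one language to be used in another. Ferreira et al. (2016) obtain them from a single convex problem. They fix a linear head and minimize the sum of a task loss, a co-regularizer on parallel sentences, and weight decay. They prove that a Euclidean co-regularizer gives embeddings of rank at most $L$, and that an $\ell_1$ co-regularizer need not. This leaves open how much the additional rank is worth. A high-rank optimum might always have a nearly equivalent competitor of rank $L$, or $10L$.

The closest earlier results concern the uniform approximation property of Banach spaces (Pełczyński and Rosenthal, 1975), which asks for operators of low rank and small norm that fix a given subspace. In our terms, Lemma 14 of Figiel et al. (1991) shows that rank $(1+2/\epsilon)^L$ costs at most a factor $(1-\epsilon)^{-1}$, whatever $K$ is, provided there is no weight decay. That argument controls one norm, whereas the model has two. In a different setting, Bangachev et al. (2026) bound the dimension needed for nearly optimal retrieval margins. Their problem is rotation invariant, and their bound depends on the number of embedded items. We know of no earlier quantitative answer for the $\ell_1$ model with weight decay.

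We give matching upper and lower bounds for this model. No rank independent of $K$ achieves any constant factor, and extra dimensions improve the exponent only in multiples of $L$ (§3). Logarithmic rank is enough, and we determine the rate at which the cost then vanishes (§4). For the Gaussian heads of the original experiments, the cost of a fixed rank is still unbounded but grows very slowly (§5).

## 2 Compressing Co-Regularized Embeddings

Let $P$ and $Q$ be the source and target embedding matrices, with one row per word and $K$ columns. Stack them into a matrix $X$. The **head** $V\in\mathbb R^{K\times L}$ has rows $v_1,\dots,v_K$, and the **classifier** for the two languages is $XV$. A **corpus** consists of $N$ pairs of word-count vectors $(s^{(n)},t^{(n)})$. Training minimizes $\mathcal L(PV)+\Phi(X)$, with the **penalty**

$$\Phi(X)=\frac{\mu}{N}\sum_{n=1}^N\|P^\top s^{(n)}-Q^\top t^{(n)}\|_1+\frac{\mu_S}{2}\|P\|_F^2+\frac{\mu_T}{2}\|Q\|_F^2. \tag{1}$$

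**The Price of Rank $r$.** For $r\ge L$, let $\Gamma(V,r)$ be the infimum of all $\gamma\ge1$ with the following property. For every corpus, all $\mu,\mu_S,\mu_T\ge0$, and every $X$, there is an $X'$ with

$$\operatorname{rank}X'\le r,\qquad X'V=XV,\qquad \Phi(X')\le\gamma\,\Phi(X).$$

Such an $X'$ can be stored with $r$ numbers per word and one shared $r\times K$ matrix. We write $\Gamma_L(K,r)=\sup_V\Gamma(V,r)$. The same quantity with $\mu_S=\mu_T=0$ is denoted $\Gamma_L^0(K,r)$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $L$.

**Relation to Training.** For every nonnegative loss, restricting training to rank $r$ multiplies the optimal objective by at most $\Gamma(V,r)$. Our lower bounds also hold for this ratio of objectives under a squared reconstruction loss (App. A.1). They therefore persist when the low-rank model may change its classifier.

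## 3 Compression to a Fixed Rank

With the Euclidean co-regularizer, projecting every word vector onto the column space of $V$ gives rank at most $L$ at no cost. With the $\ell_1$ co-regularizer, every fixed rank has a polynomial cost.

**Proposition 1.** *Let $K\ge r\ge L$ and $b=\lfloor r/L\rfloor$. Then*

$$\frac1b\,K^{1/(3b)}\ \lesssim\ \Gamma_L(K,r)\ \le\ 3L^3K^{1/(3b)}.$$

*The upper bound is achieved by $X'=XT$, where $T$ depends only on $V$ and $r$.*

*Proof.* Given in App. A.2. □

Thus rank $L$ costs a factor of order $K^{1/3}$, and so does rank $2L-1$. At rank $2L$ the order drops to $K^{1/6}$. Since $T$ does not depend on the data, the word vectors can be restricted to its row space before training, and the problem remains convex.

## 4 Nearly Lossless Compression

Proposition 1 gives a constant factor once $r\ge\log K$. The next result describes what happens beyond that point.

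**Proposition 2.**

1. *If $\max\{L,\log K\}\le r\le K/2$, then*
$$\Gamma_L(K,r)-1\asymp\left(\frac{\log(K/r)}{r}\right)^{2/L}.$$
2. *There is $\epsilon_0(L)>0$ such that, for $K\ge L$ and $0<\epsilon\le\epsilon_0$, the least $r\ge L$ with $\Gamma_L(K,r)\le1+\epsilon$ satisfies*
$$r\asymp\epsilon^{-L/2}\log\left(1+K\epsilon^{L/2}\right).$$

*Proof.* Given in App. A.3 and A.4. □

To isolate the role of weight decay, we record the rate without it. The upper bound here is the argument of Figiel et al. (1991), with polytope approximation in place of a net.

**Proposition 3.** *We have $\Gamma_1^0(K,1)=1$. If $2\le L\le r\le K/2$, then $\Gamma_L^0(K,r)-1\asymp r^{-2/(L-1)}$.*

*Proof.* Given in App. A.5. □

Weight decay therefore has two effects. It changes the exponent as one more output would, and it introduces the dependence on $K$. This happens although weight decay on its own permits rank $L$ at no cost.

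The reason is that the two terms favor different rows of the head. The $\ell_1$ term favors a few long rows, while weight decay can favor many short ones. Words of different frequencies balance these terms at different scales, and each scale needs its own dimensions. A head with $K$ rows has room for about $\log K$ scales.

## 5 Gaussian Heads

The heads in our worst cases have rows of very different lengths. Ferreira et al. (2016) use independent Gaussian entries when $K>L$. Even these heads have an unbounded number of scales.

**Proposition 4.** *Fix $r\ge L$, let $b=\lfloor r/L\rfloor$, and let $V$ have i.i.d. centered Gaussian entries. With probability tending to one as $K\to\infty$,*

$$\Gamma(V,r)\asymp\left(\frac{\log K}{\log\log K}\right)^{1/(2b)},$$

*with constants depending on $L$ and $r$.*

*Proof.* Given in App. A.6. □

This slow growth is consistent with the small gains that Ferreira et al. observed between $K=4$ and $K=40$. Our statement is asymptotic and concerns the penalty, so it does not predict test accuracy at those widths.

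## 6 Conclusions

We determined the cost of low rank in the $\ell_1$ co-regularized model, both at each fixed rank and near zero loss. The worst-case rank needed for a given small loss is logarithmic in the width, and weight decay is responsible for this growth. The compression in Proposition 2 uses the ordering of the trained coordinates by penalty. We leave open whether a subspace chosen before training can attain the same rate.

## References

- P. K. Agarwal, S. Har-Peled, and H. Yu. 2008. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry* 39.
- K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. 2026. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- R. M. Dudley. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.
- D. C. Ferreira, A. F. T. Martins, and M. S. C. Almeida. 2016. Jointly learning to embed and predict with multiple languages. In *Proc. of ACL*.
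- T. Figiel, W. B. Johnson, and G. Schechtman. 1991. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, II. *Pacific Journal of Mathematics* 150. arXiv:math/9201202.
- S. S. Kutateladze. 2009. Multiobjective problems of convex geometry. *Siberian Mathematical Journal* 50.
- A. Pełczyński and H. P. Rosenthal. 1975. Localization techniques in $L^p$ spaces. *Studia Mathematica* 52.
- R. Schneider. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

## A Proofs

### A.1 Preliminaries

An unmarked vector norm is Euclidean. We write $\|T\|_2$ for the spectral norm, and $\|T\|_{\rm row}$ and $\|T\|_{\rm col}$ for the largest absolute row and column sums. If $TV=V$, then $XT$ has the same classifier as $X$, and

$$\Phi(XT)\le\max\{\|T\|_{\rm row},\|T\|_2^2\}\,\Phi(X). \tag{2}$$

Without weight decay, the factor is just $\|T\|_{\rm row}$.

The penalty splits over the columns $x_k$ of $X$ as $\Phi(X)=\sum_k\phi(x_k)$. The function $\phi$ is convex and even, vanishes at zero, and satisfies $\phi(ax)\le a^2\phi(x)$ for $a\ge1$.

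**Realizing the Examples.** In lower bounds, we may use any column penalty

$$\phi(x)=\sum_n|\langle s_n,p\rangle-\langle t_n,q\rangle|+\tfrac12\sum_w\lambda_wx_w^2,\qquad x=(p,q),$$

that has nonnegative real coefficients and is positive away from zero. Such penalties remain uniformly coercive under small changes of their coefficients. Hence both $\Phi(X)$ and $\min\{\Phi(X'):\operatorname{rank}X'\le r,\ P'V=PV\}$ are continuous in the coefficients.

To reach the form (1), first make every $\lambda_w$ positive and rescale the word vectors so that $\lambda_w=1$. Then make the entries of $s_n,t_n$ positive rationals, and absorb their denominators into $\mu$. For $\Gamma^0_L$ we skip the first step. An example with no target word receives one with penalty $|q|$ and zero embedding. Heads with fewer than $K$ rows are padded with zeros.

All our lower bounds use only the constraint $P'V=PV$. To transfer them to training, take the loss $\frac12\|P'V-PV\|_F^2$ and the penalty $\eta\Phi$, and let $\eta\to0$. The unrestricted optimum is at most $\eta\Phi(X)$. By coercivity, the rank-$r$ minimizers stay bounded, and their limit points satisfy $P'V=PV$.

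**Three Standard Facts.**

**(F1)** Every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. Take a basis of maximal volume and apply Cramer's rule.

**(F2)** For every origin-symmetric convex body $Z\subset\mathbb R^n$ and $0<\delta\le1$, there is a symmetric polytope $Z'$ with $Z\subseteq Z'\subseteq(1+\delta)Z$ and at most $C_n\delta^{-(n-1)/2}$ facets. This is the theorem of Dudley (1974), applied in John's position.

**(F3)** If $Y\in\mathbb R^{n\times n}$ has rank at most $n/2$, then $\sum_{ij}|(Y-I)_{ij}|\ge n/2$. Indeed, the orthogonal projector $\Pi$ onto $\ker Y$ has entries in $[-1,1]$, and $\operatorname{tr}((I-Y)\Pi)\ge n/2$.

### A.2 Proof of Proposition 1

**Upper Bound.** Ignore the zero rows of $V$. From the others, repeatedly remove a basis given by (F1) until no row remains. This peeling idea is familiar from robust coresets (Agarwal et al., 2008). Put $M=\lceil K^{1/b}\rceil$ and $D=M^{1/3}$. Form consecutive groups of $M,M^2,\dots,M^b$ bases, stopping when the bases run out.

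Fix a nonempty group $g$ with row set $I$, and let $n=M^{g-1}$. Then $|I|\le LMn$. Expand a vector $z\in\operatorname{span}\{v_k:k\in I\}$ in each of the $n$ bases of group $g-1$, and average these expansions. For $g=1$, use the first basis. This defines a linear map $B$ into $\mathbb R^K$ with $V^\top B(z)=z$. Since the bases are disjoint,

$$\|B(v_k)\|_1\le L,\qquad\|B(v_k)\|\le\sqrt{L/n}\qquad(k\in I).$$

Let $V_I$ be $V$ with the rows outside $I$ set to zero, and let $E$ be its column space. John's theorem gives a Euclidean norm $|\cdot|$ on $E$ with $|u|\le\|u\|_\infty\le\sqrt L\,|u|$. Choose a basis $(u_i)$ of $E$ that is orthonormal for the standard inner product and orthogonal for $|\cdot|$. Put $a_i=\|u_i\|_\infty$ and $z_i=V^\top u_i$.

For $u\in E$ we have $a_i|\langle u,u_i\rangle|\le\sqrt L\,|u|\le\sqrt L\,\|u\|_\infty$. Extending this functional by Hahn–Banach gives $z_i=\sum_{k\in I}c_kv_k$ with $\|c\|_1\le\sqrt L/a_i$. Consequently,

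$$\|B(z_i)\|_1\le L^{3/2}/a_i,\qquad\|B(z_i)\|\le L/(a_i\sqrt n).$$

We now choose $w_i$ with $V^\top w_i=z_i$.

- If $a_i\le D/\sqrt{Mn}$, take $w_i=u_i$. Then $a_i\|w_i\|_1\le\sqrt L\,D$ and $\|w_i\|=1$.
- Otherwise, take $w_i=B(z_i)$. Then $a_i\|w_i\|_1\le L^{3/2}$ and $\|w_i\|^2\le L^2M/D^2=L^2D$.

The matrix $T_g=\sum_iu_iw_i^\top$ has rank at most $L$ and satisfies

$$T_gV=V_I,\qquad\|T_g\|_{\rm row}\le L^{5/2}D,\qquad\|T_g\|_2^2\le L^3D.$$

Different $T_g$ occupy disjoint rows, and each column is used by at most two of them. Thus $T=\sum_gT_g$ has rank at most $bL$, with $TV=V$, $\|T\|_{\rm row}\le L^{5/2}D$ and $\|T\|_2^2\le2L^3D$. Since $2D\le3K^{1/(3b)}$, Eq. 2 gives the upper bound.

**Lower Bound.** The following lemma also serves for Gaussian heads.

**Lemma 5.** *Partition the rows of $V$ into zones $Z_0,\dots,Z_b$. Suppose that for each $1\le i\le L$ and $0\le g\le b$ there is $z\in\mathbb R^K$ with $V^\top z=e_i$ and*

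$$\|z\|_1\max_{k\in Z_{>g}}\|v_k\|_1\le\frac1\Lambda,\qquad\|z\|^2\sum_{k\in Z_{<g}}\|v_k\|_1^2\le\frac1\Lambda,$$

*where an empty maximum is zero. Then $\Gamma(V,r)\ge\Lambda/(18L(b+1))$ for $L\le r<L(b+1)$.*

*Proof.* Create a source word $(i,g)$ whose embedding is the corresponding $z$. Give an embedding $z'$ of this word the penalty $\|z'\|_1/\|z\|_1+\|z'\|^2/\|z\|^2$. Then $\Phi(X)=2L(b+1)$.

Suppose that $P'V=PV$ and every word has penalty at most $\Lambda/9$ in $P'$. Define the square matrix

$$Y_{(i,g),(i',h)}=\sum_{k\in Z_h}P'_{(i,g),k}V_{ki'},$$

whose rank is at most that of $P'$. In row $(i,g)$, the entries with $h>g$ have absolute sum at most $1/9$. By Cauchy–Schwarz, those with $h<g$ have absolute sum at most $1/3$. Since $\sum_hY_{(i,g),(i',h)}=\delta_{ii'}$, we obtain $\|Y-I\|_{\rm row}\le8/9$. Hence $Y$ is invertible. So every $P'$ of rank below $L(b+1)$ has a word with penalty above $\Lambda/9$. □

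Now set $M=\lfloor(K/(2L))^{1/b}\rfloor$ and $D=M^{1/3}$. If $M<8$, then $K^{1/(3b)}\lesssim1$ and there is nothing to prove. Otherwise, let $Z_g$ contain $M^g$ copies of each vector $D^{-g}e_i$. This uses at most $2LM^b\le K$ rows.

Let $z$ equal $D^g/M^g$ on the copies of $D^{-g}e_i$, and zero elsewhere. Then $\|z\|_1=D^g$ and $\|z\|^2=D^{-g}$. The maximum in Lemma 5 is at most $D^{-g-1}$, and the sum is $L\sum_{h<g}D^h\le2LD^{g-1}$. The lemma applies with $\Lambda=D/(2L)\gtrsim K^{1/(3b)}$. □

### A.3 Upper Bound in Proposition 2

The next lemma combines (F2) with a classical link between inclusion of convex bodies and majorization of their surface area measures. That link goes back to Reshetnyak; see Kutateladze (2009).

**Lemma 6.** *For $U\in\mathbb R^{m\times L}$ and $0<\epsilon\le1$, there is a matrix $T$ with $TU=U$, $T\mathbf1=\mathbf1$, $\|T\|_{\rm col}\le1+\epsilon$, and rank at most $C_L\epsilon^{-L/2}$.*

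*Proof.* Let $u_j$ be the rows of $\tilde U=[U,\mathbf1]$. We work in their span, of dimension $n\le L+1$. If $n=1$, all rows are equal and the averaging matrix works. Assume $n\ge2$.

The area vector of a facet is its outer unit normal times its area. We use two results from Schneider (2014, §§5.1 and 8.2).

- Nonzero vectors that have distinct directions, span the space, and sum to zero are the area vectors of a polytope, unique up to translation. This is Minkowski's theorem.
- For any seminorm $\nu$, the sum of $\nu$ over the area vectors of a polytope is $n$ times a mixed volume. It is therefore monotone under inclusion of polytopes.

Apply the first result to the vectors $\pm u_j$, adding together those with the same direction. By uniqueness, the resulting polytope $Z$ can be taken symmetric. Choose $Z'$ by (F2), with $(1+\delta)^{n-1}=1+\epsilon$. Let $\pm w_i$ be its area vectors, and let $W$ have rows $w_i$. It has $O(\epsilon^{-L/2})$ rows, and every seminorm satisfies

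$$\sum_j\nu(u_j)\le\sum_i\nu(w_i)\le(1+\epsilon)\sum_j\nu(u_j). \tag{3}$$

Consider the compact convex set $\{AW:\|A\|_{\rm col}\le1\}$. Its support function at a matrix with rows $y_j$ is $\sum_i\nu(w_i)$, where $\nu(w)=\max_j|\langle y_j,w\rangle|$. By Eq. 3, this is at least $\sum_j\langle y_j,u_j\rangle$. Hence $\tilde U=AW$ for some $A$ with $\|A\|_{\rm col}\le1$.

In the same way, the second inequality gives $W=A'\tilde U$ with $\|A'\|_{\rm col}\le1+\epsilon$. Take $T=AA'$. □

Apply the lemma to the rows of $V$ in a set $I$, and put $x'_k=\sum_{j\in I}T_{jk}x_j$ for $k\in I$. The vector $x_k'/(1+\epsilon)$ is a convex combination of zero and the vectors $\pm x_j$. Thus

$$\phi(x_k')\le(1+\epsilon)\sum_{j\in I}|T_{jk}|\phi(x_j).$$

Every absolute row sum of $T$ is at least one, because $T\mathbf1=\mathbf1$. These sums total at most $(1+\epsilon)|I|$. Therefore

$$\sum_{k\in I}\phi(x_k')\le(1+\epsilon)\Big(\sum_{j\in I}\phi(x_j)+\epsilon|I|\max_{j\in I}\phi(x_j)\Big). \tag{4}$$

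For $r\ge2$, sort the columns by decreasing penalty and put $r_0=\lfloor r/2\rfloor$. Leave the first $r_0$ columns, $I_0$, unchanged. Split the rest into the index ranges $I_g=(2^{g-1}r_0,\min\{2^gr_0,K\}]$ for $1\le g\le G$, where $G\asymp\log(K/r)$. The ordering gives

$$|I_g|\max_{j\in I_g}\phi(x_j)\le2\sum_{j\in I_{g-1}}\phi(x_j).$$

Compress each of these groups separately. The classifier is preserved, the rank is at most $r_0+GC_L\epsilon^{-L/2}$, and Eq. 4 yields

$$\Phi(X')\le(1+\epsilon)(1+2\epsilon)\Phi(X)\le(1+5\epsilon)\Phi(X).$$

Take $\epsilon=(2GC_L/r)^{2/L}$. If this exceeds one, or if $r=1$, the desired bound only requires $\Gamma_L(K,r)\lesssim1$. That follows from Proposition 1, since $r\ge\log K$. □

### A.4 Lower Bound in Proposition 2

**One Scale.** Choose $m$ nonnegative unit vectors $n_j\in\mathbb R^{L+1}$ with last coordinates $\tau_j\in[1/3,1/2]$. They can be taken $h$-separated, with $h\asymp m^{-1/L}$ and $h\le1/3$. Let $H$ have columns $n_j$, and set

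$$c_j=1-\tau_j,\qquad a_j=1/\tau_j-1,\qquad u_j=n_j/\tau_j-e_{L+1}.$$

Then $c_j\ge1/2$, $a_j\ge1$ and $\|u_j\|^2\le8$. The last coordinate of $u_j$ is zero. On $m$ source words and $L+1$ target words, use the penalty

$$\phi_0(p,q)=\sum_jc_j|p_j|+\kappa\|Hp-q\|_1+\tfrac12\|q\|^2.$$

We take $\kappa\ge2\|u\|+1$ for each of the finitely many vectors $u$ used below.

Given $u\in\mathbb R^{L+1}$, let $y$ be its nearest point in $C=\{y:|\langle n_j,y\rangle|\le c_j\text{ for all }j\}$, and put $q(u)=u-y$. This vector lies in the normal cone of $C$ at $y$. So $q(u)=Hp(u)$ for some $p(u)$ with $\langle n_j,y\rangle p_j(u)=c_j|p_j(u)|$ for all $j$. In particular,

$$\phi_0(p(u),q(u))=\langle y,q(u)\rangle+\tfrac12\|q(u)\|^2\le\tfrac12\|u\|^2. \tag{5}$$

For arbitrary $(p,q)$, define the excess $\Delta=\phi_0(p,q)-\langle u,Hp\rangle+\frac12\|q(u)\|^2$. It vanishes at $(p(u),q(u))$. Substituting $u=y+q(u)$ and using $\|q(u)\|\le\|u\|$ gives

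$$\Delta\ge\sum_j\big(c_j|p_j|-\langle n_j,y\rangle p_j\big)+\|Hp-q\|_1+\tfrac12\|q-q(u)\|^2, \tag{6}$$

where every term is nonnegative. We need three estimates.

**(a)** For every $u$, we have $\|p\|_1\le4\Delta+4\|u\|^2$. Indeed,

$$\langle u,Hp\rangle\le\tfrac\kappa2\|Hp-q\|_1+\tfrac14\|q\|^2+\|u\|^2\le\tfrac12\phi_0(p,q)+\|u\|^2,$$

and $\phi_0(p,q)\ge\frac12\|p\|_1$.

**(b)** If $\|u\|\le1/4$, then $y=u$, both $p(u)$ and $q(u)$ vanish, and Eq. 6 gives $\|p\|_1\le4\Delta$.

**(c)** If $u=u_j$, then $\|p-a_je_j\|_1\le6\Delta/h^2+1/18$. To see this, put $y=n_j-e_{L+1}$. For every $i$,

$$c_i-\langle n_i,y\rangle=\tfrac12\|n_i-n_j\|^2,\qquad c_i+\langle n_i,y\rangle\ge\langle n_i,n_j\rangle\ge\tfrac19.$$

Since $u_j-y=a_jn_j$, this $y$ is the nearest point. Eq. 6 now gives $\sigma:=\sum_{i\ne j}|p_i|\le2\Delta/h^2$ and

$$|p_j-a_j|\le\sigma+\|Hp-a_jn_j\|\le\sigma+\Delta+\sqrt{2\Delta}.$$

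The estimate follows from $\sqrt{2\Delta}\le\Delta/h^2+h^2/2$.

**Many Scales.** Put $M=10^5$ and $\theta=144/M$. For $0\le g<J$ and $1\le j\le m$, give the head a block $(g,j)$ of $M^g$ rows with $(v_k,0)=12^{-g}u_j$.

Take $J$ copies of the above vocabulary, indexed by $0\le f<J$, and give copy $f$ the penalty $M^{-f}\phi_0$. Define the part of column $k$ of $X$ belonging to copy $f$ to be $(p(u),q(u))$, where $u=12^f(v_k,0)$. By (b) and Eq. 5,

$$0<\Phi(X)\le Jm\sum_{i\ge0}4\theta^i\le5Jm.$$

Suppose that $P'V=PV$. Write $p'_{fk}$ and $\Delta_{fk}$ for the source part and the excess of $X'$ in copy $f$ and column $k$. The sum $\sum_k\langle(v_k,0),Hp'_{fk}\rangle$ depends only on $P'V$. The linear terms in the excess therefore cancel, leaving

$$\Phi(X')-\Phi(X)=\sum_{f,k}M^{-f}\Delta_{fk}.$$

Define a $Jm\times Jm$ matrix, of rank at most that of $X'$, by

$$Y_{(f,i),(g,j)}=\frac{1}{M^fa_j}\sum_{k\in\text{block }(g,j)}(p'_{fk})_i.$$

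Use (a) when $f>g$, (b) when $f<g$, and (c) when $f=g$. The absolute entries of $Y-I$ then sum to at most

$$Jm\Big(\frac1{18}+\frac{32\theta}{1-\theta}\Big)+\frac6{h^2}\sum_{f,k}M^{-f}\Delta_{fk}\ \le\ \frac{Jm}4+\frac6{h^2}\big(\Phi(X')-\Phi(X)\big).$$

If $\operatorname{rank}X'\le Jm/2$, then (F3) gives $\Phi(X')-\Phi(X)\ge h^2Jm/24\ge h^2\Phi(X)/120$.

Given $L\le r\le K/2$, let $J\ge1$ be the largest integer with $2r\sum_{g<J}M^g\le K$, and set $m=\lceil2r/J\rceil$. The head has at most $K$ rows, and $J\asymp\log(K/r)$. Hence

$$\Gamma_L(K,r)-1\gtrsim\min\left\{1,\frac{\log(K/r)}r\right\}^{2/L}. \tag{7}$$

This completes part 1.

**Part 2.** Put $n=\epsilon^{-L/2}$ and $\rho=n\log(1+K/n)$, so that $\log(1+K)\le\rho\le K$.

For sufficiency, take $r=\lceil C\rho\rceil$ with $C=C(L)$ large. If $r>K/2$, rank $K<2r$ works. Otherwise $K\ge n$ and $r\ge n$. Then $\log(K/r)/r\le1/(Cn)$, and part 1 applies.

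For necessity, the case $r>K/2$ is immediate. Otherwise, for small $\epsilon_0$, Eq. 7 gives $\log(K/r)\le C'r/n$. Thus $1+K/n\le1+(r/n)e^{C'r/n}\le e^{(C'+1)r/n}$, so $r\gtrsim\rho$. □

### A.5 Proof of Proposition 3

Expanding the rows of $V$ in a basis from (F1) gives $TV=V$, with rank at most $L$ and $\|T\|_{\rm row}\le L$. This settles $L=1$, and the upper bound for bounded $r$.

For larger $r$, let $Z=\operatorname{conv}\{\pm v_k\}$ and apply (F2) to its polar within its span. We obtain $O(\epsilon^{-(L-1)/2})$ points $w_i\in Z$ with $Z\subseteq(1+\epsilon)\operatorname{conv}\{\pm w_i\}$. If $W$ has rows $w_i$, then $V=AW$ and $W=A'V$, with $\|A\|_{\rm row}\le1+\epsilon$ and $\|A'\|_{\rm row}\le1$. Take $T=AA'$.

For the lower bound, take $m=2r$ unit rows with $|\langle v_j,v_k\rangle|\le1-h^2/2$ for $j\ne k$, where $h\asymp m^{-1/(L-1)}$. Use $m$ source words, $\phi(p)=\|p\|_1$, and $P=I$. Suppose that $P'V=V$, and let $\sigma$ be the absolute sum of the off-diagonal entries of $P'$. The identities $\sum_kP'_{jk}\langle v_k,v_j\rangle=1$ imply

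$$\Phi(X')\ge m+h^2\sigma/2,\qquad\sum_j|P'_{jj}-1|\le\sigma.$$

If $P'$ has rank at most $r$, then (F3) gives $\sigma\ge m/4$. The penalty ratio is therefore at least $1+h^2/8$. □

### A.6 Proof of Proposition 4

Scaling $V$ does not affect $\Gamma$, so assume unit variance. Put

$$R=\sqrt{\log K},\qquad\tau=\sqrt{\log\log K},\qquad D=(R/\tau)^{1/b},\qquad t_g=R/D^g.$$

We must show that $\Gamma(V,r)\asymp D$. Define $S(t)=\{k:\|v_k\|\ge t\}$, $G(t)=\sum_{k\in S(t)}v_kv_k^\top$, and $\pi(t)=t^{L-2}e^{-t^2/2}$.

For $1\le t\le R$, the mean of $|S(t)|$ is of order $K\pi(t)\ge\sqrt K/R$. The mean of $G(t)$ is a multiple of the identity of order $t^2K\pi(t)$, and its entries have variance $O(t^4K\pi(t))$. We use only boundedly many thresholds $t$. By Chebyshev's inequality, with probability tending to one, all of them satisfy

$$|S(t)|\asymp K\pi(t),\qquad G(t)\asymp t^2K\pi(t)\,I.$$

Also with probability tending to one, $\max_k\|v_k\|\le2R$ and $\|V\|_F^2\lesssim K$.

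Let $B_t(v)\in\mathbb R^K$ have entries $v_k^\top G(t)^{-1}v$ on $S(t)$, and zero elsewhere. Then

$$V^\top B_t(v)=v,\qquad\|B_t(v)\|^2\lesssim\frac{\|v\|^2}{t^2K\pi(t)},\qquad\|B_t(v)\|_1\lesssim\frac{\|v\|}t.$$

**Upper Bound.** Assign row $k$ to the first $g\in\{1,\dots,b-1\}$ with $k\in S(t_g)$, and let row $k$ of $T$ be $B_{t_g}(v_k)$. If there is no such $g$, use $B_t(v_k)$ with $t=\tau/\sqrt{2b}$. Then $TV=V$, $\operatorname{rank}T\le bL$, and $\|T\|_{\rm row}\lesssim D$.

Each of the first $b-1$ groups consists of rows of an orthogonal projector, so it has spectral norm at most one. The last group has squared Frobenius norm at most a constant times

$$\frac1{t^2\pi(t)}\le e^{t^2/2}=(\log K)^{1/(4b)}\lesssim D.$$

Eq. 2 gives $\Gamma(V,r)\lesssim D$.

**Lower Bound.** Define the zones by $Z_{<g}=S(2t_g)$ for $1\le g\le b$, and take $z=B_{t_g}(e_i)$ in Lemma 5. For $g<b$, the first product in that lemma is $O(t_{g+1}/t_g)=O(1/D)$. For $g>0$, the second is at most a constant times

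$$\frac{\pi(2t_g)}{\pi(t_g)}\lesssim e^{-3\tau^2/2}=(\log K)^{-3/2}\le\frac1D.$$

The lemma applies with $\Lambda\asymp D$, so $\Gamma(V,r)\gtrsim D$. □
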